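# When Does Strategic Delay Reduce Coordination Efficiency? Sharp Regimes in a Gaussian Global Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite-population two-stage global game of Park, Touri and Vasconcelos. It has a standard Gaussian fundamental, Gaussian noise of level $\sigma$, a discount factor $\gamma$ on late participation, homogeneous threshold policies, and Pareto-dominant play in the second stage. The option to delay was known to raise welfare when $\sigma$ or $\gamma$ is sufficiently small. We treat all parameters and allow multiple equilibria. There is a critical noise level $\sigma_c\in(1,2)$ below which the option raises welfare for every $\gamma$, in every equilibrium. Above $\sigma_c$, the discount factors for which this fails form a single nondegenerate interval. As $\sigma\to\infty$, its lower endpoint is asymptotic to $\sqrt{2\pi}\,(\ln 2)/\sigma^2$, and its upper endpoint increases to $1/(\Phi(1)+\phi(1))\approx0.923$. We also find the exact worst-case welfare loss.

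## I. Introduction

Suppose that a large team faces a task of unknown difficulty, and that each member has a noisy private estimate of it. A member can commit at once. She can also wait, see how many others have committed, and then join for a discounted reward. Waiting protects her from a bad decision, but it leaves the early participants with less support. A designer must therefore decide whether to offer the second stage at all.

Such problems are modeled as global games [2], [3]. Dasgupta [4] showed that a costly option to delay reduces coordination failure as noise vanishes. In the same limit, he found that coordination is most efficient at intermediate costs of delay [5]. In a two-player model, Larson [6] found that delay restores multiplicity but lowers inefficiency in all equilibria. Kováč and Steiner [7] showed that reversibility of actions can either help or hinder coordination, and Qi [8] separated the effect of learning from that of delay.

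The closest work is that of Park, Touri and Vasconcelos [1], whose model we adopt. It has linear payoffs and non-vanishing noise. Their efficiency theorem [1, Theorem 3] states that the second stage raises welfare if $\gamma$ is small enough given $\sigma$, or if $\sigma$ is small enough given $\gamma$. Neither bound is quantified. The proof assumes a unique equilibrium, which they establish for $\sigma^2<2\pi$. A detrimental region appears in their numerical plot, but is not covered by the theorem.

We keep their infinite population, threshold policies and second-stage selection, and describe the sign of the welfare effect at every noise level. We show that the admissible noise does not shrink with $\gamma$: a single critical level separates "always beneficial" from "sometimes detrimental". Beyond that level, the detrimental discount factors form one interval, whose endpoints we determine asymptotically. The proof parametrizes equilibria by their threshold instead of by $\gamma$. In this parametrization welfare has at most one valley, even when equilibria are not unique.

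Section II describes the model, and Section III characterizes its equilibria. Section IV gives two structural results on welfare. Section V states the main theorem, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Put $Q=1-\Phi$ and $\psi(x)=x\Phi(x)+\phi(x)$. We write $\mathbb E[\,\cdot\,;C]$ for an expectation restricted to the event $C$.

### A. Agents, actions, and signals

The population is infinite, and the fundamental is $\Theta\sim\mathcal N(0,1)$. Agent $i$ observes $Y_i=\Theta+Z_i$, where the noises $Z_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $\Theta$. Each agent may take the risky action in at most one of two stages. Let $\bar F$ be the total fraction who take it. Acting early pays $\bar F-\Theta$, acting late pays $\gamma(\bar F-\Theta)$ with $\gamma\in(0,1)$, and never acting pays $0$.

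Define
$$r=\frac1{\sqrt{1+\sigma^2}},\qquad s=\sigma r,\qquad k=\frac1\sigma,\qquad a=\frac{s}{\sqrt{1+r^2}}.$$
The normalized signal $X_i=rY_i$ is standard Gaussian. Given $X_i=t$, we have $\Theta=rt+sZ$ with $Z\sim\mathcal N(0,1)$. We denote this conditional expectation by $\mathbb E_t$.

### B. Threshold policies and feedback

Under the threshold $t\in\mathbb R$, agent $i$ acts early if $X_i\le t$. In the notation of [1], $t=r\tau$. The fraction acting early is
$$F_t=F_t(\Theta)=\Phi\big((t-r\Theta)/s\big).$$
This fraction is publicly observed, so it reveals $\Theta$. As in [1], the remaining agents then play the Pareto-dominant equilibrium: they act exactly when $\Theta\le1$.

We call $t$ an *equilibrium* if this policy is optimal for an agent when all others follow it.

### C. Welfare

Welfare is the expected payoff per agent:
$$W(t,\gamma)=\psi(1)-(1-\gamma)L(t)-K(t),$$
where
$$L(t)=\mathbb E[(1-F_t)(1-\Theta)^+],\qquad K(t)=\mathbb E[F_t(\Theta-F_t);\Theta>1].$$
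This is $W_{\text{two-stage}}$ of [1]. The benchmark is the game without a second stage, in which the threshold $t$ yields welfare $\mathbb E[F_t(F_t-\Theta)]$.

## III. Preliminaries on Equilibrium Thresholds

Define
$$A(t)=\mathbb E_t[(1-\Theta)^+],\qquad B(t)=\mathbb E_t[\Theta-F_t;\Theta>1],\qquad H(t)=\mathbb E_t[F_t;\Theta>1],$$
and let $c=B/A>0$. Since $\mathbb E_t[F_t]=\Phi(at)$,
$$\Phi(at)-rt\;<\;A-B=1-rt-\mathbb E_t[1-F_t;\Theta>1]\;<\;1-rt.\tag{1}$$

**Proposition 1.** Let $\sigma>0$ and $\gamma\in(0,1)$.

(a) The equilibria are the solutions of $c(t)=1-\gamma$. They form a nonempty compact set.

(b) The single-stage game has a unique equilibrium threshold $t_1$, and $1/2<rt_1<1$. Its welfare $W_1$ is at least $\Phi(t_1)$. Moreover, $c(t)<1$ for $t\le t_1$.

(c) Every equilibrium $t$ satisfies $W(t,\gamma)\ge\gamma\psi(1)$ and $W(t,\gamma)>\Phi(1)$. It also satisfies $W(t,\gamma)>W(t',\gamma)$ for all $t'<t$. If $t\ge t_1$, then $W(t,\gamma)>W_1$.

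*Proof.* (a) The gain from acting early instead of waiting is
$$g=(1-\gamma)(1-\Theta)^+-(\Theta-F_t)\mathbb 1(\Theta>1).$$
By continuity, an equilibrium satisfies $\mathbb E_t[g]=0$, that is, $c(t)=1-\gamma$.

Conversely, $g$ has the sign of $1-\Theta$. The ratio of the posterior densities at signals $x$ and $t$ is proportional to $\exp(r(x-t)(\theta-1)/s^2)$. Hence $\mathbb E_t[g]=0$ implies that $\mathbb E_x[g]$ has the sign of $t-x$, so $t$ is an equilibrium. Finally, $c(t)\to0$ as $t\to-\infty$, and $c(t)>1$ for $t\ge1/r$ by (1).

(b) The payoff $F_t-\Theta$ decreases in $\Theta$, so the equilibria are the roots of $\Phi(at)-rt$. This function is positive for $t\le1/(2r)$, strictly concave for $t\ge0$, and negative at $1/r$. It therefore has one root $t_1$, and $a\phi(at_1)<r$. The deviation "always act" earns $\Phi(t_1)$. The last claim follows from (1).

(c) Always waiting earns $\gamma\psi(1)$. Always acting early earns $1-\mathbb E[1-F_t;\Theta>1]>\Phi(1)$. Deviating to a threshold $t'<t$ earns more than $W(t',\gamma)$, because $F_t>F_{t'}$. None of these deviations is profitable. The last claim follows because $W(t_1,\gamma)>W_1$, by comparison of the integrands. ∎

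The ranking in (c) is the usual one for games with positive spillovers [9]. The comparison of $t$ with $t_1$ is the idea behind [1, Theorem 3]. Our work concerns the remaining range, $t<t_1$.

## IV. Equilibrium Welfare

Every $t\le t_1$ is an equilibrium for exactly one discount factor, $\gamma=1-c(t)$. Its welfare is
$$U(t)=W\big(t,1-c(t)\big).$$
We have $(1-c(t))\psi(1)\le U(t)<\psi(1)$. Hence $U(t)\to\psi(1)$ as $t\to-\infty$, locally uniformly in $\sigma$.

### A. Dependence on the threshold

**Proposition 2.** Consider $U$ on $(-\infty,t_1]$. If $\sigma\le1$, then $U'<0$ throughout. If $\sigma\ge1$, then either $U'<0$ throughout, or $U'$ has exactly one zero, is negative before it, and is positive after it.

*Proof.* See Appendix B. ∎

### B. Dependence on the noise

For $\sigma\ge1$, additional noise helps the single-stage game. It hurts those two-stage equilibria that lie on the descending side of $U$.

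**Proposition 3.** Let $\sigma\ge1$.

(a) The derivative of $W_1$ with respect to $\sigma$ is positive.

(b) Suppose that $t\le t_1$ and $U'(t)\le0$. Then $c'(t)>0$, so this equilibrium continues smoothly in $\sigma$ with $\gamma=1-c(t)$ held fixed. The derivative of its welfare with respect to $\sigma$ is negative.

*Proof.* See Appendix C. ∎

## V. Coordination Efficiency

We measure the value of the second stage at the worst equilibrium:
$$V(\sigma,\gamma)=\min\{W(t,\gamma):c(t)=1-\gamma\}-W_1.$$
Thus $V>0$ means that delay is beneficial in every equilibrium. When the equilibrium is unique, $V$ is the quantity studied in [1]. Put
$$\gamma_\infty=\frac1{\Phi(1)+\phi(1)}\approx0.923.$$

### A. For which parameters is delay detrimental?

**Theorem 1.** In the model of Section II, there is $\sigma_c\in(1,2)$ such that the following hold.

1. If $\sigma<\sigma_c$, then $V(\sigma,\gamma)>0$ for every $\gamma\in(0,1)$.

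2. If $\sigma\ge\sigma_c$, there are $0<\gamma_-(\sigma)\le\gamma_+(\sigma)<\gamma_\infty$ such that
$$V(\sigma,\gamma)>0\iff\gamma\notin[\gamma_-(\sigma),\gamma_+(\sigma)].$$
Moreover, $V<0$ in the interior of this interval. The endpoints coincide exactly when $\sigma=\sigma_c$.

3. The function $\gamma_+$ is strictly increasing on $(\sigma_c,\infty)$. As $\sigma\to\infty$,
$$\gamma_+(\sigma)\to\gamma_\infty,\qquad \sigma^2\gamma_-(\sigma)\to\sqrt{2\pi}\,\ln2.$$

4. For fixed $\gamma$, we have $V(\sigma,\gamma)>0$ for all $\sigma$ if and only if $\gamma\ge\gamma_\infty$. If $\gamma<\gamma_\infty$, then for all large $\sigma$, *every* equilibrium has welfare below $W_1$.

5. The infimum of $V$ over all $(\sigma,\gamma)$ is $-Q(1)\approx-0.159$, and it is not attained.

*Proof.* See Appendix D. ∎

**Remark 1.** Theorem 1 contains both parts of [1, Theorem 3]. The best value of the constant $\bar\gamma_\sigma$ there is $1$ for $\sigma<\sigma_c$, and $\gamma_-(\sigma)$ otherwise. The constant $\bar\sigma_\gamma$ can be taken to be $\sigma_c$, and no larger value works for all $\gamma$. Since $\sigma_c<2<\sqrt{2\pi}$, delay can be detrimental even where the equilibrium is unique.

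**Remark 2.** Multiplicity does occur. For each $\gamma\in(\Phi(1)\gamma_\infty,\gamma_\infty)$ and all large $\sigma$, there are at least three equilibria. This is shown at the end of Appendix D.

## VI. Conclusions and Future Work

In this model, the option to delay can reduce welfare only when signals are noisier than the prior. At each noise level, the discount factors at which it fails to raise welfare form at most one interval. A designer who does not know the noise level is guaranteed a gain exactly when $\gamma\ge\gamma_\infty$.

We have located $\sigma_c$ only within $(1,2)$, and we have not proved that $\gamma_-$ is monotone. Finite populations and other second-stage selections are also left for future work.

## Appendix

### A. Gaussian estimates and notation

Define
$$\lambda(x)=\frac{\phi(x)}{Q(x)},\qquad d(x)=\lambda(x)-x,\qquad \rho(x)=\frac{\phi(x)}{\Phi(x)}=\lambda(-x),\qquad \omega(x)=\frac{\Phi(x)}{\psi(x)}=\frac1{d(-x)}.$$
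Here $d(x)=\mathbb E[Z-x\mid Z>x]$. Sampford [10] proved that $0<\lambda'<1$ and $\lambda''>0$ on $\mathbb R$. Since $\lambda'=\lambda d$, these inequalities read
$$0<\lambda(x)d(x)<1,\qquad d(x)\big(x+2d(x)\big)>1.\tag{2}$$
In particular, $d$ and $\rho$ are decreasing and convex.

All numerical constants below come from standard normal tables. The main values, rounded, are:

- $\lambda(0)=0.7979$, $\lambda(0.38)=1.0545$, $\lambda(0.4)=1.0688$, $\lambda(0.5)=1.1411$, $\lambda(0.71)=1.298$, $\lambda(1)=1.5251$;
- $\omega(0)=1.2533$, $\omega(0.71)=0.895$, $\omega(1)=0.7766$, $\rho(1)=0.2876$.

**Lemma 1.** On $\mathbb R$, we have $0<-d'\le d/2$ and $0<-\omega'\le\min\{1,\omega/2\}$. On $[0,\infty)$, we have $\lambda\omega\ge1$, and hence $\omega-d\ge(1-\lambda')/\lambda>0$.

*Proof.* Let $z=-d'/d=1/d-d-x$. By (2), $0<z<d<1/\lambda$, so $z(x)\to0$ as $x\to\infty$. Also,
$$z'=z(d+1/d)-1\ge2z-1.$$
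If $z$ exceeded $1/2$ at some point, it would increase from there on. Hence $z\le1/2$. The bounds on $\omega'$ follow from $-\omega'(x)=z(-x)/d(-x)$.

Since $1/\omega=x+\rho$, the inequality $\lambda\omega\ge1$ is equivalent to $\rho\le d$. These two functions agree at $0$. For $x\ge0$,
$$(\ln\rho)'(x)=-d(-x)\le-d(0)<-\tfrac12\le(\ln d)'(x).\qquad∎$$

For a threshold $t$, put
$$u=\frac{1-rt}{s},\qquad w=\frac{t-r}{s}=\frac{s-u}{r},\qquad \xi=Z-u,\qquad y=st-rZ=w-r\xi.$$
Under $\mathbb E_t$, we have $\Theta=1+s\xi$ and $F_t=\Phi(y)$. Note that $t\le t_1$ implies $u>0$. From now on, $\lambda$, $d$ and $\omega$ without an argument are evaluated at $u$.

Let $\langle\cdot\rangle$ denote expectation conditional on $\xi>0$, and set
$$P=Q(u),\qquad f=\langle\Phi(y)\rangle,\qquad j=\langle\phi(y)\rangle,\qquad \mu=1+sd,\qquad \kappa=k\omega.$$
Then
$$A=s\psi(u),\qquad A'=-\kappa A,\qquad H=Pf,\qquad B=P(\mu-f),\qquad L=\int_t^\infty A\phi.$$
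Finally, define
$$h=\frac{\phi(t)A}{L},\qquad b=t+\kappa,\qquad \delta=h-b.$$
Differentiation gives $h'=\delta h$.

**Lemma 2.** We have $\lambda(b)\le h\le\lambda(sb)/s$, so $\delta>0$. If $u\ge0$, the following also hold.

(i) If $1\le\sigma\le5/3$, then $b\le2.7$ and $\delta>0.3$. If in addition $u\ge1$, then $\delta>0.46$.

(ii) If $\sigma\ge5/3$, then $\delta/k>0.5+0.2u$.

*Proof.* The function $-\ln(\phi A)$ has derivative $b$. Its second derivative is $1-k^2\omega'(u)$, which lies in $[1,1/s^2]$ by Lemma 1. Therefore
$$\int_0^\infty \exp\Big(-bx-\frac{x^2}{2s^2}\Big)\,\mathrm dx\le\frac1h\le\int_0^\infty \exp\Big(-bx-\frac{x^2}2\Big)\,\mathrm dx.$$
This is the first claim. It gives $\delta\ge d(b)$, so $\delta(b+2\delta)>1$ by (2). Consequently, $\delta$ exceeds every $x>0$ with $x(b+2x)<1$.

(i) We have $b\le\sqrt{1+\sigma^2}+1.26/\sigma$. This bound is convex in $\sigma$ and at most $2.7$ at both endpoints, so we can take $x=0.3$. If $u\ge1$, then $b\le(1-s)/r+\omega(1)<1.2$, and we can take $x=0.46$.

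(ii) Here $k^2\le0.36$ and $kb=1/s-u+k^2\omega\le1.62-u$. For $x=k(0.5+0.2u)$,
$$x(b+2x)\le(0.5+0.2u)(1.98-0.856u)<1.\qquad∎$$

### B. Proof of Proposition 2

As in [1, Appendix C],
$$\partial_tW(t,\gamma)=\phi(t)\big[(1-\gamma)A-B+H\big].\tag{3}$$
Hence $U'=\phi(t)H-c'L$. Since $u'=-k$,
$$P'=k\lambda P,\qquad (P\mu)'=P(k\lambda+r),\qquad H'=P\big(k\lambda\Phi(w)+sj\big).$$
It follows that $Ac'=B'+\kappa B=PR$ and $U'=-(LP/A)\,e$, where
$$R=r+k\lambda Q(w)+\kappa(\mu-f)-sj,\qquad e=R-hf.\tag{4}$$
It remains to determine the sign of $e$ for $t\le t_1$.

**Part I: $\sigma\le1$.** Here $s\le1/\sqrt2\le r$ and $a/r\le\sqrt{2/3}$. Since $\Phi(0.725\sqrt{2/3})<0.725$, we have $rt\le rt_1<0.725$. Thus $u>0.275/s$. We also use $j<0.4$.

*Case $w\le0$.* Then $u\ge s$, so $u>0.5$ and $r\lambda>0.8$. Also $t\le r$ and $f\le1/2\le Q(w)$. Since $\lambda(x)\le0.8+x$ for $x\ge0$, Lemma 2 gives $h\le0.8/s+r+\kappa$. Therefore
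$$e\ge\frac r2-0.4s+\frac{r\lambda-0.8}{2s}>0.$$

*Case $w>0$.* Then $0.275/s<u<s$. This forces $\sigma>0.6$, $0.388<u<0.7072$ and $w<0.452$. Hence
$$\lambda Q(w)>0.341,\qquad \omega>0.89,\qquad d>0.58.$$
The conditional density of $\xi$ is at most $\lambda$, and $\Phi(y)\le\frac12+0.4y^+$. Thus
$$f\le\frac12+0.4\,\frac{\lambda w^2}{2r}\le\frac12+0.4\sqrt2\,\lambda(u)(0.7072-u)^2<0.562.$$
For the last step, $\lambda(u)(0.7072-u)^2$ has logarithmic derivative $d-2/(0.7072-u)<0$, and $\lambda(0.388)<1.07$.

Since $t>r$, we have $sb>rs+0.89r>1$. Lemma 2 then gives $s\delta\le d(sb)<0.526$. Also $st<0.725\sigma$. Using $s^2\le rs$ and $r\ge1/\sqrt2$, we obtain
$$\begin{aligned}se&=rs+r\lambda Q(w)+r\omega(\mu-2f)-s^2j-(st+s\delta)f\\&>rs+0.341r+0.89r(0.58s-0.124)-0.4s^2-0.562(0.725\sigma+0.526)\\&\ge\frac{1.116\,\sigma}{1+\sigma^2}-0.408\,\sigma-0.134.\end{aligned}$$
The last expression is concave on $[0.6,1]$ and positive at both endpoints. So $e>0$.

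**Part II: $\sigma\ge1$.** We show that $e'<0$ at every zero of $e$. Differentiation gives
$$f'=sj+k\lambda\big(\Phi(w)-f\big)\ge sj,\qquad j'=k\lambda\big(\phi(w)-j\big)-s\langle y\phi(y)\rangle.$$
For $y\le w$, we have $\phi(w)-\phi(y)\ge-w(\Phi(w)-\Phi(y))$. Hence $j'\ge-wf'$.

By Lemma 1, $\kappa'\le k\kappa/2$. Moreover,
$$\kappa\mu'=kr\omega\,(1-\lambda'(u))\le kr\,\omega(0)(1-2/\pi)<kr/2.$$
We now differentiate (4), using $h'=\delta h$ and $h-sw=\delta+\kappa+r$:
$$e'\le-\frac{k\lambda\phi(w)}s+\frac k2\big(r+\kappa(\mu-f)\big)-(\delta+2\kappa+r)sj-\delta hf.$$
At a zero of $e$, we have $r+\kappa(\mu-f)<sj+hf$. Since $y\le w\le\sigma$ on $\{\xi>0\}$, both $\phi(w)$ and $j$ are at least $\rho(\sigma)f$. Using $r\ge k/2$ and then $\lambda\omega\ge1$, we get
$$\frac{e'}f<\Big(\frac k2-\delta\Big)h-k\rho(\sigma)\Big(\frac\lambda s+2s\omega\Big)\le\Big(\frac k2-\delta\Big)h-2\sqrt2\,k\rho(\sigma).$$

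If $\delta\ge k/2$, this is negative. Otherwise, Lemma 2 gives $\sigma<5/3$, $\delta>0.3$ and $h<3.2$. Then $(k/2-\delta)h<k(1.6-0.96\sigma)$. The tangent to the convex function $\rho$ at $1$ gives
$$2\sqrt2\,\rho(\sigma)>2.25\big(0.287-0.371(\sigma-1)\big)>1.6-0.96\sigma.$$
So $e'<0$ in both cases.

Thus $e$ has at most one zero, where it passes from positive to negative. It cannot be negative throughout, because $U<\psi(1)=U(-\infty)$. ∎

### C. Proof of Proposition 3

We use the parameter $\eta=-\ln r$, which increases with $\sigma$. A dot denotes differentiation along a path $(\eta,t(\eta))$. Then $\dot r=-r$ and $\dot s=k^2s$. For fixed $\theta$, with $z=(\theta-rt)/s$,
$$\dot F_t(\theta)\,\phi(\theta)\,\mathrm d\theta=\phi(t)\,(\dot t+kz)\,\phi(z)\,\mathrm dz.\tag{5}$$

**Part (a).** Let $\chi=a\phi(at_1)/r\in(0,1)$. We apply (5) and Gaussian integration by parts, noting that $\mathbb E_t[\phi(y)]=a\phi(at)/s$. This gives
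$$\dot W_1=\phi(t_1)\,\mathbb E_{t_1}\big[(\dot t_1+kZ)(2F_{t_1}-\Theta)\big]=r\phi(t_1)\big[t_1\dot t_1-1-2k^2\chi\big].$$
Next, $\dot a/a=2k^2/(1+r^2)\ge4k^2/3$. Differentiating $\Phi(at_1)=rt_1$ and using $k\le1$, we find
$$\frac{\dot t_1}{t_1}=\frac{1+\chi\dot a/a}{1-\chi}\ge1+\chi+\frac43k^2\chi>1+2k^2\chi.$$
Finally, $t_1>1$, because $\Phi(a)\ge\Phi(1/\sqrt3)>1/\sqrt2\ge r$. Hence $\dot W_1>0$.

**Part (b).** The hypothesis says that $R\ge hf>0$. Thus $c'=PR/A>0$.

*Step 1: an upper bound on the derivative.* Put $T=R+j/s$ and $\hat\jmath=\langle\xi\phi(y)\rangle$. The gain of the marginal agent is
$$\Delta=\mathbb E_t[g]=s\big[(1-\gamma)\psi(u)-\psi(-u)\big]-\int_u^\infty Q(st-rz)\phi(z)\,\mathrm dz.$$
At the equilibrium, $\Delta=0$, $\partial_t\Delta=-PR$ and $\partial_tW=\phi(t)Pf$.

As a function of $Z$, $g$ is piecewise smooth, with a jump of $-Q(w)$ at $u$. Integration by parts therefore gives
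$$-k\,\mathbb E_t[\xi g]=-k\,\mathbb E_t[Zg]=(1-\gamma)r\Phi(u)+P\big(r+krj+k\lambda Q(w)\big)=PT.$$
Here we used $(1-\gamma)r\Phi(u)=\kappa B$ and $s+kr=1/s$.

First consider the path on which $u$ is constant, so that $\dot t=t-ku$. Along it, $\dot y=t/s+r\xi$ for fixed $Z$. Using $\Delta=0$, we get
$$\dot\Delta=P\big[k^2(1-f)+tj/s+r\hat\jmath\big].$$
Since $\Phi(y)$ decreases in $\xi$, we have $\langle\xi\Phi(y)\rangle\le\langle\xi\rangle f=fd$. By (5),
$$\dot W=\phi(t)\,\mathbb E_t\big[(t+k\xi)\big(g+\Phi(y)\mathbb 1(\xi>0)\big)\big]\le\phi(t)P\big[(t+kd)f-T\big].$$

Along the equilibrium branch, the threshold has the additional velocity $\dot\Delta/(PR)$. The derivative of equilibrium welfare is therefore $D=\dot W+\phi(t)f\dot\Delta/R$. Combining the two displays above,
$$\frac{RD}{\phi(t)P}\le-(R-tf)T+f\big[kRd+r\hat\jmath+k^2(1-f)\big].$$
Let $\nu=\max\{d,\;s^2\hat\jmath/j\}$. Then $kRd+r\hat\jmath\le k\nu T$. Also $R-tf\ge(h-t)f=(\delta+k\omega)f$. Hence
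$$\frac{RD}{\phi(t)P}\le-k^2f\Big[N\,\frac Tk-(1-f)\Big],\qquad N=\frac\delta k+\omega-\nu.$$
Since $0.42\cdot2.42>1$, it suffices to prove that $T/k>2.42(1-f)$ and $N>0.42$.

*Step 2: the bound on $T$.* From (4), $T/k\ge s+\lambda Q(w)+\omega(1-f)$. Since $\Phi$ is $0.4$-Lipschitz, $Q(w)\ge1-f-0.4rd$. Using $\lambda d<1$ and $\lambda+\omega\ge2$, we obtain
$$T/k\ge s-0.4r+2(1-f)>2.42(1-f).$$

*Step 3: the bound on $N$.* The weight $\phi(z)\phi(st-rz)$ is proportional to a Gaussian density with precision $q^2=1+r^2$ and mean $rst/q^2$. Hence $\hat\jmath/j=d(qu-art)/q$. Since $u>0$ and $rt<1$,
$$s^2\hat\jmath/j\le sa\,d(u-a).\tag{6}$$

Suppose that $\sigma\le5/3$. Then $s<0.858$ and $a<0.763$, so $sa\exp(a/2)<1$. Lemma 1 gives $d(u-a)\le\exp(a/2)\,d$, and hence $\nu=d$. By Lemmas 1 and 2(i):

- if $u\ge1$, then $N>\delta>0.46$;
- if $u\le1$, then $N>0.3+(1-\lambda'(1))/\lambda(1)>0.43$.

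Suppose that $\sigma\ge5/3$. By (6), $\nu\le d(u-1)$. We use Lemma 2(ii) and the convexity of $d$:

- if $u\ge1$, then $d(u-1)-\omega<d(u-1)-d(u)\le d(0)-d(1)<0.273$, so $N>0.427$;
- if $u\le1$, then $d(u-1)\le1.288-0.489u$, and Lemma 1 gives $\omega\ge1.253(1-u/2)$, so $N>0.46$.

Therefore $D<0$. ∎

### D. Proof of Theorem 1

By Proposition 1(c), equilibria with $t\ge t_1$ are beneficial. In particular, $U(t_1)>W_1$. Define
$$I_\sigma=\{t\le t_1:U(t)\le W_1\},\qquad \Psi(\sigma)=\min_{t\le t_1}U(t)-W_1.$$
Then
$$V(\sigma,\gamma)\le0\iff1-\gamma\in c(I_\sigma).\tag{7}$$
The minimum exists and $\Psi$ is continuous, by the locally uniform limit noted in Section IV.

**Part I: estimates for large noise.** Let $\sigma\to\infty$, and fix $\varepsilon>0$. The following estimates are uniform over $\varepsilon\le rt\le1$. In this range, $0\le P-H\le Q(at)=o(r^2)$. So (1) gives
$$1-c(t)=\frac{u}{\psi(u)}+o(r^2).\tag{8}$$
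The function $u/\psi(u)$ has derivative $\phi(u)/\psi(u)^2>0$, and equals $\gamma_\infty$ at $u=1$.

Suppose that $t$ is an equilibrium for some $\gamma\in(0,1)$. We integrate (3) from $t$ to $\infty$, where $W(\infty,\gamma)=1$. The bracket in (3) equals $H(t)$ at $t$. By the formulas of Appendix B, its derivative is bounded by an absolute constant for $\sigma\ge1$. Also $\int_t^\infty(x-t)\phi(x)\,\mathrm dx\le Q(t)/t$. Hence
$$1-U(t)=\big(Q(u)+O(r)\big)Q(t).\tag{9}$$

In the single-stage game, the corresponding bracket is $2\Phi(at)-rt$. Also $1-rt_1=Q(at_1)=o(r^2)$. The same argument yields
$$1-W_1\sim Q(t_1)\sim Q(1/r).\tag{10}$$
Thus $W_1\to1$. By Proposition 3(a), $W_1<1$ for all $\sigma\ge1$.

**Part II: the critical noise level.** For $\sigma\le1$, Proposition 2 gives $\Psi(\sigma)=U(t_1)-W_1>0$.

We next show that $\Psi(2)<0$. For $\sigma=2$, we have $\Phi(2.14a)>0.959>2.14r$. So $t_1>2.14$ and $W_1\ge\Phi(t_1)>0.983$.

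Take $t=r$, so that $w=0$, $u=s$ and $f\le1/2$. Then
$$c\ge\frac{s\psi(-s)+Q(s)/2}{s\psi(s)}>\frac{0.183}{0.891}>0.2.$$
Since $A$ is convex, Jensen's inequality gives
$$L\ge Q(r)A(\lambda(r))>0.327\cdot0.66>0.21.$$
For $x=\Theta-1>0$, we have $0\le\frac12-F_t\le0.2x$. Hence
$$F_t(\Theta-F_t)=F_t(1-F_t)+xF_t\ge\tfrac14+\tfrac x2-0.24x^2,$$
and so
$$K\ge\tfrac14Q(1)+\tfrac12\psi(-1)-0.24\big(2Q(1)-\phi(1)\big)>0.063.$$
Therefore $U(r)<1.0834-0.042-0.063<0.979<W_1$.

Let $\sigma_c\in(1,2)$ be the smallest zero of $\Psi$. Statement 1 follows from (7).

Suppose that $\Psi(\sigma_0)\le0$. The minimizer of $U$ then lies below $t_1$, so $U'=0$ there. By Proposition 3, a small increase of $\sigma$ lowers the welfare of this equilibrium and raises $W_1$. Hence $\Psi(\sigma)<\Psi(\sigma_0)$ for all $\sigma$ slightly above $\sigma_0$.

It follows that, for any $\sigma>\sigma_c$, the minimum of $\Psi$ on $[\sigma_c,\sigma]$ is attained only at $\sigma$. Thus $\Psi<0$ on $(\sigma_c,\infty)$.

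**Part III: the interval.** Let $\sigma\ge\sigma_c$. By Proposition 2, $I_\sigma$ is a compact interval $[t_-,t_+]$, and $U<W_1$ in its interior. Define
$$[\gamma_-,\gamma_+]=\{1-c(t):t\in I_\sigma\}\subset(0,1).$$
Then (7) is the equivalence in statement 2.

At $\sigma_c$, the set $I_\sigma$ is a single point. For $\sigma>\sigma_c$, we have $t_-<t_+$ and $U'(t_-)<0$. Then $c'(t_-)>0$ by Proposition 3(b), so $\gamma_-<\gamma_+$. Proposition 1(c) gives $\gamma_+\psi(1)\le W_1<1$, so $\gamma_+<\gamma_\infty$.

Let $t(\gamma)=\min\{t:c(t)\ge1-\gamma\}$. This is the smallest equilibrium, and hence the worst one. It is strictly decreasing in $\gamma$, and it lies in $I_\sigma$ for $\gamma\in[\gamma_-,\gamma_+]$. If $\gamma_-<\gamma<\gamma_+$, it is therefore interior to $I_\sigma$, and $V<0$. This proves statement 2.

Now let $\sigma>\sigma_c$. By Propositions 2 and 3(b), if $t\le t_1$ and $U'(t)<0$, then $c$ increases on $(-\infty,t]$. Such a $t$ is thus the smallest equilibrium for its discount factor. Applying this to $t_-$, and using the monotonicity of $t(\gamma)$, we get $t_-=t(\gamma_+)$.

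It also follows that $t(\gamma)$ and $V$ are smooth in $(\sigma,\gamma)$ near $(\sigma,\gamma_+)$. There, $\partial_\gamma V=-U'/c'>0$, and $\partial_\sigma V<0$ by Proposition 3. On the local zero curve of $V$, we have $U=W_1$ and $U'<0$, so the threshold is $t_-$. That curve is therefore the graph of $\gamma_+$. By the implicit function theorem, $\gamma_+'(\sigma)>0$.

**Part IV: the upper endpoint.** Fix $\gamma<\gamma_\infty$. Choose $0<u_1<u_2<1$ with
$$u_1/\psi(u_1)<\gamma<u_2/\psi(u_2).$$
Recall that $c>1$ when $u\le0$. By (8), for large $\sigma$ the largest equilibrium $t$ has $u\in(u_1,u_2)$. Then $1-u_2<rt<1-su_1$, so $Q(t)/Q(1/r)\to\infty$.

By (9) and (10), $U(t)<W_1$ for large $\sigma$. By Proposition 1(c), all other equilibria are worse still. In particular, $\gamma\le\gamma_+(\sigma)$ for large $\sigma$. Together with $\gamma_+<\gamma_\infty$, this proves statement 4 and the limit $\gamma_+\to\gamma_\infty$.

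**Part V: the lower endpoint.** For fixed $\beta>0$, let $t^\beta=1/r-\beta r$. This is below $t_1$ for large $\sigma$, and it has $u=\beta r^2/s$. By (8)–(10),
$$\frac{1-U(t^\beta)}{1-W_1}\to\frac{\exp\beta}{2},\qquad \sigma^2\big(1-c(t^\beta)\big)\to\sqrt{2\pi}\,\beta.$$

If $\beta>\ln2$, then eventually $t^\beta\in I_\sigma$. Hence $\limsup\sigma^2\gamma_-\le\sqrt{2\pi}\ln2$.

If $\beta<\ln2$, then eventually $t^\beta\notin I_\sigma$. Since $I_\sigma$ is an interval containing a smaller point, every $t\in I_\sigma$ has $u>\beta r^2/s$. We bound $1-c(t)$ on $I_\sigma$ in two ranges.

- If $rt\ge1/4$, then (8) and the monotonicity of $u/\psi(u)$ give $1-c(t)\ge(\sqrt{2\pi}\,\beta-o(1))r^2$.
- If $rt<1/4$, then $su>3/4$. By (1) and $\psi(u)\le u+0.4$, we get $1-c(t)\ge(su-\frac12)/(su+0.4)>\frac15$.

Hence $\liminf\sigma^2\gamma_-\ge\sqrt{2\pi}\ln2$. This completes statement 3.

**Part VI: the worst case.** For $\sigma\le1$, we have $V>0$. For $\sigma\ge1$, Proposition 1(c) and $W_1<1$ give $V>\Phi(1)-1=-Q(1)$.

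To see that this is sharp, take $t=-r^{-1/2}$ and let $\sigma\to\infty$. Then $u\to1$ and $H\le\Phi(at)\to0$, so $c(t)\to\phi(1)/\psi(1)$. Since $\mathbb E[F_t]=\Phi(t)\to0$, we also have $L\to\psi(1)$ and $K\to0$. Thus $U(t)\to\Phi(1)$, while $W_1\to1$. This proves statement 5. ∎

*Proof of Remark 2.* Fix $\gamma\in(\Phi(1)\gamma_\infty,\gamma_\infty)$, and let $\sigma$ be large. We follow $1-c(t)$ as $t$ increases. It exceeds $\gamma$ near $-\infty$. It is below $\gamma$ at $t=-r^{-1/2}$, by Part VI. It exceeds $\gamma$ at the positive threshold with $u=u_2$, by Part IV. It is negative at $t=1/r$. Hence it equals $\gamma$ at least three times. ∎
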